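\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Wasserstein Convergence of Deterministic Diffusion-Model Samplers:\\ Polynomial Step Complexity and the Price of Score Errors}
\author{Claude}
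\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Runge--Kutta samplers of the probability flow ODE, including the Euler and Heun samplers, for data in a ball of radius $R$ in $\R^d$ and a learned score that is only Lipschitz-continuous and accurate in $L_2$. In the known Wasserstein bounds for this setting, the initialization, discretization and score errors are all multiplied by an exponential of $\kappa=R^2/\epsilon$, where $\epsilon$ is the early stopping time. We remove this factor by projecting the output once onto the ball. The number of steps becomes polynomial in all parameters, and the score error is multiplied by $(C\kappa/d)^{d+3/2}$ and enters with a H\"older exponent that we show to be optimal. We also construct an admissible score with error $(Cd/\kappa)^{d/2}$ on which all these samplers fail. In high dimension, the score accuracy needed for a Wasserstein error $\alpha$ is thereby determined: it is $(\alpha/R)^{d}$, up to the constant in the base.
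\end{abstract}

\noindent\textbf{Keywords:} Diffusion models, probability flow ODE, Wasserstein distance, Runge--Kutta methods, lower bounds.

\section{Introduction}

A diffusion model turns Gaussian noise into data by integrating a differential equation whose drift is the \emph{score} of the noised data distribution \citep{song2021}. The score is estimated by denoising score matching \citep{vincent2011}, which controls its mean-square error under the noised distribution. The equation may be an SDE or an ODE. We consider the ODE, which is usually integrated by the Euler or Heun method \citep{karras2022}, and ask how many steps and how accurate a score it needs.

\subsection{Existing Guarantees for Deterministic Samplers}

Our starting point is the work of \citet{beyler2025}. They bound the $W_2$ error of the Euler and Heun samplers assuming that the data lie in $B(0,R)$, and that the learned score is accurate in $L_2$ and obeys the Lipschitz bounds of the true score. With $\kappa=R^2/\epsilon$, their bounds carry a factor $e^{\kappa/2}$ for Euler and $e^{\kappa}$ for Heun. They list this dependence, and the extension to schemes of higher order, among the points to improve.

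Other Wasserstein bounds for deterministic samplers also contain the exponential of an integrated Lipschitz constant, which is kept under control by regularity assumptions on the target \citep{benton2024fm,stephanovitch2026,vardanyan2026}. The same holds for coupling analyses of stochastic samplers \citep{koike2026}, and a factor of the form $e^{\kappa}$ is still present in the bound of \citet{hiro2026}. \citet{cont2026} proves $W_1$ stability of the continuous flow, with constants that depend on the learned score. \citet{zhou2026} shows that $L_2$ accuracy without uniform regularity does not imply Wasserstein convergence, because of rare diverging trajectories, and that projecting the denoiser removes them.

Polynomial bounds are known in total variation (TV) distance, and they give Wasserstein bounds after a projection, as in \citet{chen2023easy}. For the ODE, they require more of the learned score: an accurate Jacobian \citep{li2024}, or bounded second derivatives \citep{huang2025}. Alternatively, one can insert stochastic corrector steps \citep{chen2023ode}.

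\subsection{The Exponential Factor}

Early stopping costs $\sqrt{d\epsilon}$ in $W_2$. An accuracy $\alpha$ thus calls for $\epsilon=\alpha^2/d$, and then $e^{\kappa/2}=\exp(dR^2/(2\alpha^2))$. The bounds of \citet{beyler2025} ask for at least that many steps, and for a score error of roughly the inverse size. We show that the first requirement is unnecessary. The second can be reduced to a power of $\alpha/R$, but that power must grow linearly with $d$.

\subsection{Contributions}

\begin{itemize}
\item We prove a Wasserstein bound with no exponential dependence on $\kappa$ for the projected output of explicit Runge--Kutta samplers of any order (Proposition~\ref{prop:main}). Its assumption on the learned score is weaker than that of \citet{beyler2025}. Under theirs, $O(d^3(R/\alpha)^{10})$ steps and a score error $(c\alpha/R)^{2d+6}$ suffice, and $(c\alpha/R)^{d+5}$ suffices in high dimension (Corollary~\ref{cor:complexity}).
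\item We show that a score error $(C\alpha/R)^d$ does not suffice, even for a Dirac target (Proposition~\ref{prop:lower}). We also show that the H\"older exponent in our bound is optimal and that the projection cannot be omitted (Propositions~\ref{prop:holder} and~\ref{prop:projection}).
\item Without projection, we extend the bounds of \citet{beyler2025}, which are linear in the errors, to schemes of any order with nonnegative weights (Proposition~\ref{prop:linear}). In the discretization term this gains a factor $\sqrt d$ for Euler and $d\,e^{\kappa/2}$ for Heun, up to numerical constants.
\end{itemize}

\subsection{Notation}

The law of $Y$ is $\L(Y)$, the Euclidean norm is $|\cdot|$, and $\|Y\|_{L_2}=(\E|Y|^2)^{1/2}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. We write $\Pi$ for the projection onto the closed ball $B(0,R)$ and $W_q$ for the Wasserstein distance of order $q$. We also use the truncated distance
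\[
\W(\mu,\mu')=\inf_{Y\sim\mu,\,Y'\sim\mu'}\E\min\big(1,|Y-Y'|/\sqrt\epsilon\big),
\]
which satisfies the triangle inequality and $\W\le\TV$. The letters $c,C$ stand for positive constants that depend only on the coefficients of the Runge--Kutta scheme. They may change from line to line, unless they are numbered.

\section{Preliminaries: Algorithms}

\subsection{The Probability Flow}

Let $X$ be the data, $B_t$ an independent Brownian motion, and $p_t$ the density of $X_t=X+B_t$. The denoiser $m_t(x)=\E[X|X_t=x]$ satisfies the classical identities
\begin{equation}\label{eq:tweedie}
\nabla\log p_t(x)=\frac{m_t(x)-x}{t},\qquad \nabla m_t(x)=\frac1t\cov(X|X_t=x).
\end{equation}
The flow of the ODE $dx/dt=-\frac12\nabla\log p_t(x)$ from time $t$ to time $t'$ maps $p_t$ to $p_{t'}$ \citep{song2021}. Samplers run it from $T$ down to $\epsilon$ with a learned score $s_\theta$. We set
\[
\hat m_t(x)=x+t\,s_\theta(t,x),\qquad \es(t)=\|s_\theta(t,X_t)-\nabla\log p_t(X_t)\|_{L_2}.
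\]

\subsection{Runge--Kutta Samplers}

Fix an explicit scheme with $\nu$ stages, coefficients $(a_{ij})_{j<i\le\nu}$, weights $b_j$ and nodes $\omega_i=\sum_ja_{ij}\in[0,1]$. We assume that it has order $p\ge1$: for every smooth time-dependent field, one step and the exact flow have the same Taylor polynomial of degree $p$ in the step size. In particular $\sum_jb_j=1$. We treat the update as an extra stage, with $a_{\nu+1,j}=b_j$ and $\omega_{\nu+1}=1$.

Let $h=(T-\epsilon)/N$, $t_n=T-nh$ and $t_{n,i}=t_n-\omega_ih$. The sampler draws $\hat X_0=\sqrt T Z$ with $Z\sim\N(0,I)$ and computes, for $0\le n<N$ and $1\le i\le\nu+1$,
\begin{equation}\label{eq:RK}
\hat Y_{n,i}=\hat X_n+\frac h2\sum_{j<i}a_{ij}\,s_\theta(t_{n,j},\hat Y_{n,j}),\qquad \hat X_{n+1}=\hat Y_{n,\nu+1}.
\end{equation}
Its output is $\hat X=\hat X_N$. The Euler scheme ($\nu=p=1$) and the Heun scheme ($\nu=p=2$, $a_{21}=1$, $b_1=b_2=\frac12$) give Algorithms 2 and 3 of \citet{beyler2025}. As in their bounds, the score error is summarized by
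\[
\Es=h\sum_{n=0}^{N-1}\sum_{i=1}^{\nu}\frac{\es(t_{n,i})}{\sqrt{t_n}}.
\]

\section{Controlling Each Source of Error}

The following two assumptions are those of \citet{beyler2025}.

\begin{description}
\item[Assumption 1.] $X\in B(0,R)$ almost surely, and $\E[X]=0$.
\item[Assumption 2.] For $0<u\le\epsilon\le t$, the map $s_\theta(t,\cdot)$ is $\max\big(\frac1t,|\frac{R^2}{t^2}-\frac1t|\big)$-Lipschitz, and $x\mapsto x+u\,s_\theta(t,x)$ is $\big(1+u(\frac{R^2}{t^2}-\frac1t)\big)$-Lipschitz.
\end{description}
Our main bound allows the network to be arbitrarily less regular than the true score.
\begin{description}
\item[Assumption 2'.] There is $\Lambda\ge\kappa$ such that $\Lip(\hat m_t)\le\Lambda\sqrt{\epsilon/t}$ for all $t\in[\epsilon,T]$.
\end{description}

\begin{lemma}\label{lem:assumption}
Assumption 2 implies $\Lip(\hat m_t)\le\ell(t):=\max\big(R^2/t,\sqrt{2R^2/t}\big)$ for $t\ge\epsilon$. In particular, it implies Assumption 2' with $\Lambda=2\kappa$.
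\end{lemma}

We work in the range of parameters
\begin{equation}\label{eq:range}
d\epsilon\le R^2\le T,\qquad h\le\frac{c\,\epsilon}{\max(\kappa^2,\Lambda)},
\end{equation}
with $c$ small enough. Note that $d\le\kappa$. For $\Lambda=2\kappa$, the bounds of \citet{beyler2025} are at least a constant times $R$ outside this range, while returning $0$ has error at most $R$.

Lemmas~\ref{lem:step} to~\ref{lem:path} are stated under Assumptions 1 and 2' and condition (\ref{eq:range}). All proofs are in the appendices.

\subsection{Control of the Discretization and Initialization Errors}

We measure these errors through densities, in the spirit of \citet{li2024}, so that no Lipschitz constant multiplies them. Consider one step from $t$ to $t-h\ge\epsilon$ performed with the \emph{true} score. Let $P_i(x)$ be its $i$-th stage when started at $x$, let $\Phi$ be the exact flow from $t$ to $t-h$, and set
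\[
G_i(x)=\log\frac{p_{t-\omega_ih}(P_i(x))\det\nabla P_i(x)}{p_t(x)}.
\]

\begin{lemma}\label{lem:step}
There is $c_0\in(0,1)$ such that, if $\delta=h/t$, $Q\ge\kappa+|x|^2/t$ and $\delta Q\le c_0$, then:
\begin{enumerate}
\item[(a)] $|G_i(x)|\le C$ for all $i$, and $|G_{\nu+1}(x)|\le C(\delta Q)^{p+1}$;
\item[(b)] $|P_{\nu+1}(x)-\Phi(x)|\le C\sqrt t\,\delta^{p+1}Q^{p+1/2}$;
\item[(c)] $\big|\log\det\nabla P_{\nu+1}(x)-\frac\delta2(\tr\nabla m_t(x)-d)\big|\le C(\delta Q)^2$;
\item[(d)] for $t'\in[t-h,t]$ and $w\in\R^d$, we have $p_t(x)\le Cp_{t'}(x)$ and
\[
\|\nabla m_{t'}(w)-\nabla m_t(x)\|_\op\le C\frac{R^2}{t}\Big(\delta Q+\sqrt{Q/t}\,|w-x|\Big).
\]
\end{enumerate}
\end{lemma}

The proof makes the step size complex and applies the Schwarz lemma. This treats all orders and dimensions without computing higher derivatives of the score.

Let $y_n$ and $y_{n,i}$ be the iterates and stages of (\ref{eq:RK}) with the true score, started from $y_0=\hat X_0$. We call them the \emph{reference trajectory}. From now on,
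\[
\delta_n=h/t_n,\qquad Q=C_1(\kappa+|Z|^2),\qquad \Omega=\{Q^2h\le c_0\epsilon\},
\]
where $C_1\ge1$ is fixed in Appendix~\ref{app:reference}.

\begin{lemma}\label{lem:reference}
We have $\P(\Omega^c)\le C(h/\epsilon)^p$ and
\[
\TV(\L(y_N),\L(X_\epsilon))\le\frac{R^2}{2T}+C\kappa^{p+1}\Big(\frac h\epsilon\Big)^p.
\]
Moreover, $\E[\one_\Omega f(y_{n,i})]\le C\,\E[f(X_{t_{n,i}})]$ for all $n,i$ and all measurable $f\ge0$.
\end{lemma}

\subsection{Control of the Propagation of Errors}

After division by $\sqrt{t_n}$, an infinitesimal perturbation of the reference trajectory grows by at most a factor of order
\[
J=\exp\Big(\frac12\sum_{n<N}\delta_n\|H_n\|_\op\Big),\qquad H_n=\nabla m_{t_n}(y_n).
\]
The worst-case estimate is $J\le e^{\kappa/2}$. However, $H_n$ is positive semi-definite, so a stretch in one direction cannot be compensated by a contraction in another. Stretching therefore creates volume, and only a limited volume is available near $B(0,R)$.

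\begin{lemma}\label{lem:J}
We have $\E[\one_\Omega(1+|Z|)J]\le(C\kappa/d)^{d/2}$ and $\E[\one_\Omega\log J]\le C\sqrt d\,\log(e\kappa)$.
\end{lemma}

\subsection{Control of the Score Error Away from the Reference Trajectory}

The next lemma trades the Lipschitz constant of a function for a smaller one, at a polynomial cost in $L_2$ norm. Let $r_t(y)=t/(\sqrt t+R+|y|)$.

\begin{lemma}\label{lem:envelope}
Let $f\ge0$ be $L$-Lipschitz and let $0<\eta\le L$. Define the envelope
\[
f^*(y)=\sup\big\{f(z)-\eta|z-y|\;:\;|z-y|<r_t(y)\big\}.
\]
Then $f^*\ge f$ and $\|f^*(X_t)\|_{L_2}\le(CL/\eta)^{d/2}\|f(X_t)\|_{L_2}$.
\end{lemma}

The function $f^*$ is a local version of the classical Pasch--Hausdorff envelope, and the proof is the covering argument behind the Hardy--Littlewood maximal inequality. The idea of comparing two flows through maximal functions evaluated along trajectories comes from \citet{crippa2008}.

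\section{Sketch of the Proof Strategy and Role of the Projection}

The usual decomposition evaluates the score error on the true trajectory and propagates it with the Lipschitz constant of the network, which costs $e^{C\Lambda}$. We instead propagate errors with the true denoiser, which costs $J$. The error $f=|\hat m_t-m_t|$ must then be evaluated at the sampler's own position $\hat Y$, where training gives no information. As long as $\hat Y$ is close to the reference point $y$, we have
\[
f(\hat Y)\le f^*(y)+\eta\,|\hat Y-y|.
\]
The second term adds a Gr\"onwall factor $e^{C\eta}$, and the first costs $(C\Lambda/\eta)^{d/2}$ by Lemma~\ref{lem:envelope}. The best choice of $\eta$ is of order $d$.

Precisely, let $f_{n,i}=|\hat m_{t_{n,i}}-m_{t_{n,i}}|$, and let $f_{n,i}^*$ be its envelope at time $t_{n,i}$ with slope $\eta_n=d\sqrt{\epsilon/t_n}$. Set
\[
F_n=\sum_{i\le\nu}f^*_{n,i}(y_{n,i}),\qquad S=\sum_{n<N}\frac{\delta_nF_n}{\sqrt{t_n}}.
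\]

\begin{lemma}\label{lem:path}
We have $\|\one_\Omega S\|_{L_2}\le(C\Lambda/d)^{d/2}\Es$ and, on $\Omega$,
\[
\min\big(1,|\hat X-y_N|/\sqrt\epsilon\big)\le C^d\kappa^{3/2}(1+|Z|)\,J\,S.
\]
\end{lemma}

We control $J$ in $L_1$ and $S$ in $L_2$, hence their product in $L_{2/3}$. This is the origin of the exponent $2/3$ below.

\subsection{Why Is the Output Projected?}

Lemma~\ref{lem:path} shows that few trajectories separate from the reference, but not how far they then go. They can go exponentially far, even under Assumption 2.

\begin{proposition}\label{prop:projection}
Let $d=1$, $X=0$, $\kappa\ge8$ and $T\ge2\epsilon$. There is a score satisfying Assumption 2 such that, for all small enough $h$,
\[
\Es\le C\kappa\,2^{-\kappa/16}\qquad\text{and}\qquad W_2(\L(X),\L(\hat X))\ge\sqrt\epsilon\,(2^{\kappa/16}-2).
\]
\end{proposition}

This tail effect is related to the examples of \citet{beyler2025} and \citet{zhou2026}. We remove it by returning $\Pi\hat X$. Since $\Pi X=X$ and $\Pi$ is $1$-Lipschitz, this never increases the distance to the target.

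\section{Convergence Guarantees and Lower Bounds}

\subsection{A Bound Without the Exponential Factor}

\begin{proposition}[Main result]\label{prop:main}
Suppose that Assumptions 1 and 2' and condition (\ref{eq:range}) hold, and let $A=\kappa^{3/2}(C\Lambda/d)^{d/2}$. Then $\W(\L(X_\epsilon),\L(\hat X))\le\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta=\underbrace{\frac{R^2}{2T}}_{\textnormal{Initialization}}
+\underbrace{C\kappa^{p+1}\Big(\frac h\epsilon\Big)^p}_{\textnormal{Discretization}}
+\underbrace{\min\Big\{\Big[\Big(\frac\kappa d\Big)^{d/2}A\,\Es\Big]^{2/3},\;A\,\Es+\frac{C\log(e\kappa)}{\sqrt d}\Big\}}_{\textnormal{Score error}}.
\end{equation}
Consequently, for $q\in\{1,2\}$,
\begin{equation}\label{eq:main}
W_q(\L(X),\L(\Pi\hat X))\le\sqrt{d\epsilon}+2R\,\Delta^{1/q}.
\end{equation}
\end{proposition}

\textbf{Smoothed targets.} If the target is $X_\epsilon$ itself, that is, a bounded variable plus Gaussian noise, there is no early stopping error. With $\Pi_D$ the projection onto $B(0,D)$, $D\ge R$, the same proof gives
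\[
W_2(\L(X_\epsilon),\L(\Pi_D\hat X))\le\|(|X_\epsilon|-D)_+\|_{L_2}+2D\sqrt\Delta.
\]

\subsection{A Bound Linear in the Errors}

When the errors are exponentially small in $\kappa$, a linear bound is preferable to (\ref{eq:main}). Lemma~\ref{lem:step} provides one as well.

\begin{proposition}\label{prop:linear}
Suppose that Assumptions 1 and 2 hold, that (\ref{eq:range}) holds with $\Lambda=2\kappa$, and that $b_i\ge0$ for all $i$. Then
\[
W_2(\L(X),\L(\hat X))\le\sqrt{d\epsilon}+C\sqrt\epsilon\,e^{\kappa/2}\Big(\frac{R^2}{T}+\kappa^{p+1/2}\Big(\frac h\epsilon\Big)^p+\Es\Big).
\]
\end{proposition}

\subsection{Lower Bounds}

The factor $(\Lambda/d)^{d/2}$ in $A$ is necessary.

\begin{proposition}\label{prop:lower}
Let $d\ge1$, $X=0$, $\Lambda\ge\kappa\ge1000\,d$ and $T\ge2\epsilon$. There is a score satisfying Assumption 2', and also Assumption 2 if $\Lambda=\kappa$, which is exact for $t\notin[\epsilon,2\epsilon]$, has $\sqrt t\,\es(t)\le(Cd/\Lambda)^{d/2}$ for all $t$, and is such that, for all small enough $h$,
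\[
\Es\le(Cd/\Lambda)^{d/2}\qquad\text{and}\qquad\P(|\hat X|\ge R)\ge\tfrac12.
\]
In particular, $W_1(\L(X),\L(\Pi\hat X))\ge R/2$.
\end{proposition}

The learned flow first gathers the mass near a very fine lattice, which only takes a tiny velocity. The mass then sits in a set of very small Gaussian measure, on which the score can be altered almost for free. The flow uses this freedom to merge the clusters into coarser and coarser lattices, and finally carries them away. The cascade is reminiscent of self-similar mixing flows \citep{alberti2019} run backward. Since most trajectories fail, no projection can repair the output.

The exponent $2/3$ is also necessary.

\begin{proposition}\label{prop:holder}
Let $d=1$, $R=2$, $\epsilon\le1/2$, and let $X$ be uniform on $\{-1,1\}$. Let $Ce^{-\kappa/32}\le a\le1$ and $T\ge C/a$. There is a score satisfying Assumption 2 such that, for all small enough $h$ and $q\in\{1,2\}$,
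\[
\Es\le Ca^{3/2},\qquad\W(\L(X_\epsilon),\L(\hat X))\ge ca,\qquad W_q(\L(\Pi X_\epsilon),\L(\Pi\hat X))^q\ge ca.
\]
\end{proposition}

Taking the smallest allowed $a$ shows that a score term $K\Es^\gamma$ with $\gamma>2/3$ in (\ref{eq:Delta}) would require $K$ to be exponential in $\kappa$.

\subsection{Discussion}

We now express the bounds in terms of a target accuracy.

\begin{corollary}\label{cor:complexity}
Let $0<\alpha\le R/32$, $\epsilon=\alpha^2/d$, $T=8R^4/\alpha^2$ and $N\ge Cd^3(R/\alpha)^{10}$. Under Assumptions 1 and 2, we have $W_2(\L(X),\L(\Pi\hat X))\le2\alpha$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Es\le(c\alpha/R)^{2d+6}$;
\item[(ii)] $\Es\le(c\alpha/R)^{d+5}$ and $\sqrt d\ge C(R/\alpha)^2\log(dR/\alpha)$.
\end{enumerate}
Conversely, there are a target and a score satisfying Assumptions 1 and 2 for which $\Es\le(C\alpha/R)^d$ and $W_2(\L(X),\L(\Pi\hat X))\ge R/2$ for all large $N$.
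\end{corollary}

For fixed $\alpha/R$ and large $d$, the $d$-th root of the largest tolerable score error is therefore of order $\alpha/R$.

The lower bound also separates deterministic from stochastic sampling. For the score of Proposition~\ref{prop:lower}, Girsanov's theorem bounds the Kullback--Leibler divergence between the exact and learned reverse SDEs by $\frac12\int_\epsilon^{2\epsilon}\es(t)^2dt\le(Cd/\Lambda)^d$. With the same Lipschitz score, the SDE is exponentially accurate while the ODE has an error of order $R$. Moreover, the target is a single point, so $d$ cannot be replaced by an intrinsic dimension.

\subsection{Comparison with Previous Works}

The table lists what each bound requires for an error of order $\alpha$, under Assumptions 1 and 2 and with $\epsilon=\alpha^2/d$.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Number of steps & Score error $\Es$\\
\midrule
\citet{beyler2025} & $\gtrsim\exp(dR^2/(2\alpha^2))$ & $\lesssim\sqrt d\,\exp(-dR^2/(2\alpha^2))$\\
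Corollary~\ref{cor:complexity}, any $d$ & $Cd^3(R/\alpha)^{10}$ & $(c\alpha/R)^{2d+6}$\\
Corollary~\ref{cor:complexity}, large $d$ & $Cd^3(R/\alpha)^{10}$ & $(c\alpha/R)^{d+5}$\\
Not sufficient & & $(C\alpha/R)^{d}$\\
\bottomrule
\end{tabular}
\end{center}

In our notation, the discretization terms of \citet{beyler2025} are of order $\sqrt{d\epsilon}\,e^{\kappa/2}\kappa^{3/2}h/\epsilon$ for Euler and $d\sqrt\epsilon\,e^{\kappa}\kappa^{5/2}(h/\epsilon)^2$ for Heun. Proposition~\ref{prop:linear} is smaller by the factors announced in the introduction. It also replaces $e^\kappa$ by $e^{\kappa/2}$ in the other terms for Heun, and holds for every $T\ge R^2$ rather than for $T$ large enough.

\citet{vardanyan2026} obtain rates $N^{-1}$ and $N^{-2}$ for exponential Euler and Heun schemes on optimized grids. They need no Lipschitz assumption on the network, but control its error pointwise or along the sampler. For a bounded variable plus Gaussian noise, their prefactor is exponential in $R^2$.

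The TV bounds of \citet{huang2025} also compare the learned scheme with the scheme driven by the true score. They are polynomial in $d$, for networks with bounded second derivatives. Proposition~\ref{prop:lower} shows that an additional ingredient of this kind, or of those used by \citet{li2024} and \citet{chen2023ode}, is needed for a polynomial dependence on $d$, even in $W_1$.

\section{Conclusion}

With a Lipschitz and $L_2$-accurate score, deterministic samplers followed by one projection need only polynomially many steps. The score accuracy they need is polynomial in the target accuracy, with a degree that is necessarily linear in the dimension.

Some questions remain. In moderate dimension, our bounds only place this degree between $d$ and $2d+6$. We have not optimized the constants or the polynomial number of steps, which a nonuniform grid should reduce. Finally, our lower bound uses an adversarial score, and it would be useful to know which properties of trained networks exclude it.

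\appendix

\section{Proofs}

By (\ref{eq:tweedie}) and Assumption 1, $|m_t|\le R$, and $\nabla m_t$ is positive semi-definite with trace at most $R^2/t$. Condition (\ref{eq:range}) gives $t_n/2\le t_{n,i}\le t_n$ and $h/t_{n,i}=\delta_n+O(\delta_n^2)$. Comparison with integrals gives, for $k\ge1$,
\begin{equation}\label{eq:sums}
\sum_{n<N}\delta_n\le\log\frac T\epsilon,\qquad\sum_{n<N}\delta_n^{k+1}\le\Big(\frac h\epsilon\Big)^k,\qquad\sum_{n<N}\delta_n\sqrt{\frac{\epsilon}{t_n}}\le2.
\end{equation}
The constants in $O(\cdot)$ depend only on the scheme.

\subsection{Proof of Lemma~\ref{lem:assumption}}

Let $k=R^2/t$, $w=x-x'$ and $\sigma=t(s_\theta(t,x)-s_\theta(t,x'))$. The first condition gives $|\sigma|\le\max(1,|k-1|)|w|$. Letting $u\to0$ in the second gives $\langle\sigma,w\rangle\le(k-1)|w|^2$. Hence
\[
|w+\sigma|^2\le\big(2k-1+\max(1,(k-1)^2)\big)|w|^2=\max(2k,k^2)|w|^2.
\]
Since $k=\kappa\epsilon/t$, $\epsilon\le t$ and $\kappa\ge1$, we have $\ell(t)\le2\kappa\sqrt{\epsilon/t}$.\qed

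\subsection{Proof of Lemma~\ref{lem:step}}

Replacing $X$ by $X/\sqrt t$, we may assume that $t=1$ and that the step is $\delta$. The rescaled radius, still written $R$, satisfies $R^2+|x|^2\le Q$, and we have $d\le Q$.

\textbf{Holomorphic extension.} Let $\mathcal D$ be the set of $(\tau,w)\in\mathbb C\times\mathbb C^d$ with $|\tau|<1/(10Q)$ and $|w-x|<1/(10\sqrt Q)$. We write $w\cdot z=\sum_kw_kz_k$. For $z\in B(0,R)$, let
\[
\zeta(z)=\frac{w\cdot z-|z|^2/2}{1-\tau}-\Big(x\cdot z-\frac{|z|^2}2\Big)=\frac{(w-x)\cdot z+\tau(x\cdot z-|z|^2/2)}{1-\tau}.
\]
On $\mathcal D$ we have $|\zeta|\le2/9$. Let $\pi$ be the law of $X$ given $X_1=x$, and let $F=\int e^\zeta d\pi$, so that $|F-1|<1/3$. The formulas
\begin{gather*}
\log\frac{p_{1-\tau}(w)}{p_1(x)}=-\frac d2\log(1-\tau)-\frac{w\cdot w}{2(1-\tau)}+\frac{|x|^2}2+\log F,\\
m_{1-\tau}(w)=\frac1F\int ze^\zeta d\pi,\qquad
\nabla m_{1-\tau}(w)=\frac1{1-\tau}\Big(\frac1F\int zz^\top e^\zeta d\pi-m_{1-\tau}(w)m_{1-\tau}(w)^\top\Big)
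\end{gather*}
hold for real arguments and define holomorphic extensions to $\mathcal D$. They show that, on $\mathcal D$,
\begin{equation}\label{eq:holo}
\Big|\log\frac{p_{1-\tau}(w)}{p_1(x)}\Big|\le C,\qquad|m_{1-\tau}(w)|\le2R,\qquad\|\nabla m_{1-\tau}(w)\|_*\le CR^2.
\end{equation}
Thus the reverse velocity $v(\tau,w)=(m_{1-\tau}(w)-w)/(2(1-\tau))$ satisfies $|v|\le C\sqrt Q$ and $\|\nabla v\|_*\le CQ$.

\textbf{Complex step size.} Take a complex step $\xi$ with $|\xi|<2c_0/Q$. The stages and their Jacobians obey
\[
P_i=x+\xi\sum_{j<i}a_{ij}v(\omega_j\xi,P_j),\qquad\nabla P_i=I+\xi\sum_{j<i}a_{ij}\nabla v(\omega_j\xi,P_j)\nabla P_j.
\]
For $c_0$ small, induction on $i$ shows that they are holomorphic in $\xi$, that $(\omega_i\xi,P_i)\in\mathcal D$, and that $\|\nabla P_i-I\|_*\le1/2$. The power series of the logarithm then defines $\log\det\nabla P_i=\tr\log\nabla P_i$ as a holomorphic function of modulus at most $\log2$. With (\ref{eq:holo}), $G_i$ is holomorphic and bounded by $C$ on this disc. By Cauchy's existence theorem for holomorphic ODEs, the exact flow $\Phi$ is also holomorphic on the disc, with $(\xi,\Phi)\in\mathcal D$. Hence $|P_{\nu+1}-\Phi|\le Q^{-1/2}$.

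\textbf{Order of vanishing.} The Taylor coefficients in $\xi$ of $P_{\nu+1}$ and $\Phi$ agree up to degree $p$ for every starting point. Differentiating in $x$, the same holds for their Jacobians. For real $\xi$, we have $p_{1-\xi}(\Phi)\det\nabla\Phi=p_1(x)$. So $G_{\nu+1}$ and $P_{\nu+1}-\Phi$ vanish to order $p+1$ at $\xi=0$, and the Schwarz lemma at $\xi=\delta$ gives (a) and (b). The function $\log\det\nabla P_{\nu+1}-\xi\tr\nabla v(0,x)$ is bounded by $C$ and vanishes to order $2$, which gives (c).

The first part of (d) follows from (\ref{eq:holo}). For the second, let $\tau=1-t'$ and $\sigma=Q\tau+\sqrt Q|w-x|$. If $\sigma\ge1/10$, the claim holds because both matrices have norm at most $2R^2$. If $0<\sigma<1/10$, apply the Schwarz lemma to $u\mapsto\nabla m_{1-u\tau}(x+u(w-x))-\nabla m_1(x)$, which is bounded by $CR^2$ for $|u|<1/(10\sigma)$.\qed

\subsection{Proof of Lemma~\ref{lem:reference}}\label{app:reference}

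\textbf{Size of the trajectory.} At step $n$, induction over the stages gives, for every $x\in\R^d$,
\begin{equation}\label{eq:crude}
|P_i(x)-x|\le C\delta_n(|x|+R),\qquad\|\nabla P_i(x)-I\|_\op\le C\delta_n\kappa\le\tfrac12.
\end{equation}
In particular, each $P_i$ is a diffeomorphism of $\R^d$, and $P_{\nu+1}(x)=(1-\delta_n/2)x+O(\delta_n^2|x|+\delta_nR)$. Since $t_{n+1}=(1-\delta_n)t_n$,
\[
\frac{|y_{n+1}|}{\sqrt{t_{n+1}}}\le(1+C\delta_n^2)\frac{|y_n|}{\sqrt{t_n}}+C\sqrt\kappa\,\delta_n\sqrt{\frac\epsilon{t_n}}.
\]
By (\ref{eq:sums}) and (\ref{eq:crude}), $|y_{n,i}|/\sqrt{t_{n,i}}\le C(|Z|+\sqrt\kappa)$. We fix $C_1$ such that
\begin{equation}\label{eq:Q}
\kappa+|y_{n,i}|^2/t_{n,i}\le Q\qquad\text{for all }n<N,\ i\le\nu+1.
\end{equation}
On $\Omega$, Lemma~\ref{lem:step} then applies at every $(t_n,y_n)$, and $\sum_n(\delta_nQ)^2\le1$.

\textbf{Probability of $\Omega$.} Let $u=\sqrt{c_0\epsilon/h}/(2C_1)$. For $c$ small in (\ref{eq:range}), we have $u\ge4\kappa\ge4d$. So $\Omega^c\subset\{|Z|^2>u\}$, and
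\[
\P(\Omega^c)\le e^{-u/4}\,\E e^{|Z|^2/4}=2^{d/2}e^{-u/4}\le e^{-u/8}\le C(h/\epsilon)^p.
\]

\textbf{Densities.} Let $g_n$ and $g_{n,i}$ be the densities of $y_n$ and $y_{n,i}$. By Jensen's inequality and $\E[X]=0$,
\begin{equation}\label{eq:init}
\frac{p_T(x)}{g_0(x)}=\E\exp\Big(\frac{x\cdot X}T-\frac{|X|^2}{2T}\Big)\ge e^{-R^2/(2T)}.
\end{equation}
Write $G_i^{k}$ for the function $G_i$ of step $k$. The change of variables formula gives
\[
\log\frac{g_{n,i}}{p_{t_{n,i}}}(y_{n,i})=\log\frac{g_0}{p_T}(y_0)-\sum_{k<n}G^k_{\nu+1}(y_k)-G^n_i(y_n).
\]
By Lemma~\ref{lem:step}(a) and (\ref{eq:sums}), on $\Omega$,
\begin{equation}\label{eq:ratio}
g_{n,i}(y_{n,i})\le Cp_{t_{n,i}}(y_{n,i}),\qquad\log\frac{g_N}{p_\epsilon}(y_N)\le\frac{R^2}{2T}+CQ^{p+1}\Big(\frac h\epsilon\Big)^p.
\end{equation}
The first inequality proves the last claim of the lemma. For the TV bound, use the second together with
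\[
\TV(\L(y_N),\L(X_\epsilon))=\E\Big(1-\frac{p_\epsilon}{g_N}(y_N)\Big)_+\le\P(\Omega^c)+\E\Big[\one_\Omega\Big(\log\frac{g_N}{p_\epsilon}(y_N)\Big)_+\Big]
\]
and $\E Q^{p+1}\le C\kappa^{p+1}$.\qed

\subsection{Proof of Lemma~\ref{lem:J}}

\textbf{First bound.} The map $U:Z\mapsto y_N/\sqrt\epsilon$ is a diffeomorphism. On $\Omega$, Lemma~\ref{lem:step}(c), (\ref{eq:sums}) and $\tr H_n\ge\|H_n\|_\op$ give
\[
\log\det\nabla U\ge\frac d2\log\frac T\epsilon+\frac12\sum_n\delta_n(\tr H_n-d)-C\ge\log J-C.
\]
By (\ref{eq:Q}), $|U(z)|^2\le C_1(\kappa+|z|^2)$. As $d\le\kappa$,
\[
(1+|z|)e^{-|z|^2/2}\le Ce^{-d|z|^2/(4\kappa)}\le Ce^{d/4}e^{-d|U(z)|^2/(4C_1\kappa)}.
\]
The change of variables $u=U(z)$ now gives
\[
\E[\one_\Omega(1+|Z|)J]\le\frac{Ce^{d/4}}{(2\pi)^{d/2}}\int e^{-d|u|^2/(4C_1\kappa)}du=Ce^{d/4}\Big(\frac{2C_1\kappa}d\Big)^{d/2}.
\]

\textbf{Second bound.} Let $t\in[t_{n+1},t_n]$. On $\Omega$, Lemma~\ref{lem:step}(d) and (\ref{eq:ratio}) give $\|H_n\|_\op\le\|\nabla m_t(y_n)\|_\op+C\delta_nQ^2$ and $g_n(y_n)\le Cp_t(y_n)$. Since $\delta_n\le\int_{t_{n+1}}^{t_n}dt/t\le2\delta_n$, we obtain
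\[
\E[\one_\Omega\log J]\le C+C\int_\epsilon^T\varphi(t)\frac{dt}t,\qquad\varphi(t)=\E\|\nabla m_t(X_t)\|_\op.
\]
As $\varphi(t)\le R^2/t$, the times $t\ge R^2$ contribute at most $1$ to the integral.

Let $M(t)=\E|X-m_t(X_t)|^2$, which is at most $\E|X-X_t|^2=td$. We use the covariance identity of stochastic localization \citep{eldan2020,benton2024}:
\[
\frac d{dt}\E[\cov(X|X_t)]=\frac1{t^2}\E[\cov(X|X_t)^2].
\]
Taking traces gives $M'(t)=\E\|\nabla m_t(X_t)\|_{\rm F}^2\ge\varphi(t)^2$. Integrating by parts,
\[
\int_\epsilon^{R^2}\varphi(t)^2\frac{dt}t\le\frac{M(R^2)}{R^2}+\int_\epsilon^{R^2}\frac{M(t)}{t^2}dt\le d\log(e\kappa).
\]
The Cauchy--Schwarz inequality yields $\int_\epsilon^{R^2}\varphi(t)\,dt/t\le\sqrt d\log(e\kappa)$.\qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

Taking $z=y$ gives $f^*\ge f$. The function $f^*$ is lower semicontinuous, hence measurable. Let $\mu=\L(X_t)$. On $B(y,10r_t(y))$ we have $|\nabla\log p_t|\le(|y|+10\sqrt t+R)/t\le10/r_t(y)$. So $p_t$ varies by at most a universal factor on this ball.

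Fix $s>0$ and a point $y$ with $f^*(y)>s\ge f(y)$. There is $z_y$ such that $\varrho_y=|z_y-y|$ lies in $(0,r_t(y))$ and $f(z_y)>s+\eta\varrho_y$. The ball $B_y=B(z_y,\eta\varrho_y/L)$ is contained in $\{f>s\}\cap B(y,2\varrho_y)$, and
\[
\mu(B(y,10\varrho_y))\le C(10L/\eta)^d\mu(B_y).
\]
The radii $\varrho_y$ are bounded by $\sqrt t$. By Vitali's covering lemma, there are countably many disjoint balls $B(y_k,2\varrho_{y_k})$ such that the balls $B(y_k,10\varrho_{y_k})$ cover $\{f^*>s\ge f\}$. The $B_{y_k}$ are then disjoint subsets of $\{f>s\}$, hence
\[
\mu(f^*>s)\le\big(1+C(10L/\eta)^d\big)\mu(f>s).
\]
It remains to integrate against $2s\,ds$.\qed

\subsection{Proof of Lemma~\ref{lem:path}}

\textbf{Bounding $S$.} The function $f_{n,i}$ is $4\Lambda\sqrt{\epsilon/t_n}$-Lipschitz, and $\|f_{n,i}(X_{t_{n,i}})\|_{L_2}=t_{n,i}\es(t_{n,i})$. Lemmas~\ref{lem:reference} and~\ref{lem:envelope} give
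\[
\|\one_\Omega f^*_{n,i}(y_{n,i})\|_{L_2}\le(C\Lambda/d)^{d/2}\,t_n\,\es(t_{n,i}).
\]
Summing proves the first claim.

\textbf{Bounding the error at step $n$.} We work on $\Omega$ and write $\delta=\delta_n$. Let
\[
e_n=\hat X_n-y_n,\qquad e_{n,i}=\hat Y_{n,i}-y_{n,i},\qquad D_j=\hat m_{t_{n,j}}(\hat Y_{n,j})-m_{t_{n,j}}(y_{n,j}).
\]
Subtracting the two schemes gives
\begin{equation}\label{eq:rec}
e_{n,i}=e_n+\sum_{j<i}\frac{h\,a_{ij}}{2t_{n,j}}(D_j-e_{n,j}).
\end{equation}
We have $|D_j|\le\Lambda|e_{n,j}|+f_{n,j}(y_{n,j})$ and $\delta\Lambda\le1$. By induction on $i\le\nu+1$,
\begin{equation}\label{eq:stage}
|e_{n,i}|\le C\Big(|e_n|+\delta\sum_{j\le\nu}f_{n,j}(y_{n,j})\Big)\le C(|e_n|+\delta F_n).
\end{equation}
Suppose now that
\begin{equation}\label{eq:small}
\max_{j\le\nu}|e_{n,j}|<\frac{\sqrt{t_n}}{6\kappa\sqrt Q}.
\end{equation}
By (\ref{eq:Q}), this implies $|e_{n,j}|<r_{t_{n,j}}(y_{n,j})$. Therefore $f_{n,j}(\hat Y_{n,j})\le F_n+\eta_n|e_{n,j}|$.

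By (\ref{eq:crude}) and (\ref{eq:small}), every $w$ on the segment from $y_{n,j}$ to $\hat Y_{n,j}$ satisfies $\sqrt{Q/t_n}\,|w-y_n|\le C\delta Q+1/\kappa$. Lemma~\ref{lem:step}(d) gives
\[
\|\nabla m_{t_{n,j}}(w)-H_n\|_\op\le C\frac{\kappa\epsilon}{t_n}\Big(\delta Q+\frac1\kappa\Big)\le C(\delta Q^2+\eta_n).
\]
Adding and subtracting $m_{t_{n,j}}(\hat Y_{n,j})$ in $D_j$, we get
\begin{equation}\label{eq:lin}
|D_j-H_ne_{n,j}|\le C(\delta Q^2+\eta_n)|e_{n,j}|+F_n.
\end{equation}
The numbers $\|H_n\|_\op$, $\delta Q^2$ and $\eta_n$ are at most $\kappa$, and $\delta\kappa\le1$. So (\ref{eq:stage}) and (\ref{eq:lin}) give $|D_j-e_{n,j}|\le C(\kappa|e_n|+F_n)$, and (\ref{eq:rec}) gives $|e_{n,j}-e_n|\le C\delta(\kappa|e_n|+F_n)$. We insert these estimates and (\ref{eq:lin}) in (\ref{eq:rec}) with $i=\nu+1$. As $\sum_jb_j=1$ and $\kappa\le Q$,
\[
e_{n+1}=\Big(\Big(1-\frac\delta2\Big)I+\frac\delta2H_n\Big)e_n+O\big((\delta^2Q^2+\delta\eta_n)|e_n|+\delta F_n\big).
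\]
Let $\rho_n=|e_n|/\sqrt{t_n}$. Since $(1-\delta)^{-1/2}\le e^{\delta/2+\delta^2}$,
\begin{equation}\label{eq:gronwall}
\rho_{n+1}\le\exp\Big(\frac{\delta_n}2\|H_n\|_\op+C\delta_n^2Q^2+C\delta_n\eta_n\Big)\rho_n+C\frac{\delta_nF_n}{\sqrt{t_n}}.
\end{equation}

\textbf{Bounding the final error.} We have $\rho_0=0$, $\sum_n\delta_n^2Q^2\le1$ and $\sum_n\delta_n\eta_n\le2d$. All exponents in (\ref{eq:gronwall}) are nonnegative, and $J\ge1$. Hence there is $C_2$ with the following property. If (\ref{eq:small}) holds at all steps before $n$, then $\rho_n\le C_2^dJS$ and, by (\ref{eq:stage}) when $n<N$, $\max_j|e_{n,j}|\le C_2^dJS\sqrt{t_n}$.

If $6\kappa\sqrt Q\,C_2^dJS<1$, then (\ref{eq:small}) holds at every step by induction, and $\rho_N\le C_2^dJS$. In all cases, $\min(1,\rho_N)\le6\kappa\sqrt Q\,C_2^dJS$. We conclude with $\sqrt Q\le C\sqrt\kappa(1+|Z|)$.\qed

\subsection{Proof of Proposition~\ref{prop:main}}

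Let $\rho=\one_\Omega\min(1,|\hat X-y_N|/\sqrt\epsilon)$. By the triangle inequality,
\[
\W(\L(X_\epsilon),\L(\hat X))\le\TV(\L(X_\epsilon),\L(y_N))+\P(\Omega^c)+\E\rho.
\]
Lemma~\ref{lem:reference} bounds the first two terms.

\textbf{Score error.} Lemma~\ref{lem:path}, the inequality $\rho\le\rho^{2/3}$ and H\"older's inequality give
\[
\E\rho\le\Big(C^d\kappa^{3/2}\;\E[\one_\Omega(1+|Z|)J]\;\|\one_\Omega S\|_{L_2}\Big)^{2/3}.
\]
Alternatively, splitting according to whether $\log J>d$ gives
\[
\E\rho\le\frac{\E[\one_\Omega\log J]}d+C^d\kappa^{3/2}e^d\,\|1+|Z|\|_{L_2}\|\one_\Omega S\|_{L_2}.
\]
With Lemmas~\ref{lem:J} and~\ref{lem:path}, these are the two bounds in (\ref{eq:Delta}).

\textbf{Projection and early stopping.} For $D\ge R\ge\sqrt\epsilon$ and $q\ge1$,
\[
|\Pi_Dx-\Pi_Dx'|^q\le\min(2D,|x-x'|)^q\le(2D)^q\min(1,|x-x'|/\sqrt\epsilon).
\]
So $W_q(\L(\Pi_DX_\epsilon),\L(\Pi_D\hat X))\le2D\Delta^{1/q}$. Take $D=R$ and use $\|X-\Pi X_\epsilon\|_{L_2}\le\|X-X_\epsilon\|_{L_2}=\sqrt{d\epsilon}$.\qed

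\subsection{Proof of Proposition~\ref{prop:linear}}

We follow the coupling argument of \citet{beyler2025}. Let $\hat P$ be the learned map of step $n$, and write $t=t_n$ and $\delta=\delta_n$.

\textbf{Propagation.} If two starting points differ by $e$, their stages differ by $e+O(\delta\kappa|e|)$. We have $b_j\ge0$ and $\ell(t_{n,j})\le(1+2\delta)\ell(t)$. Lemma~\ref{lem:assumption} therefore gives $\Lip(\hat P)\le1-\frac\delta2+\frac\delta2\ell(t)+C\delta^2\kappa^2$, so that
\[
L_n:=\sqrt{t_n/t_{n+1}}\,\Lip(\hat P)\le\exp\big(\tfrac12\delta_n\ell(t_n)+C\delta_n^2\kappa^2\big).
\]
Moreover, $\sum_n\delta_n\ell(t_n)\le\int_\epsilon^\infty\ell(t)\,dt/t\le\kappa+2$. Every product of consecutive $L_n$ is thus at most $Ce^{\kappa/2}$.

\textbf{Local error.} Let $Q_x=\kappa+|x|^2/t$. The first inequality of (\ref{eq:stage}) does not use $\Omega$, and gives $|\hat P(x)-P_{\nu+1}(x)|\le C\delta\sum_if_{n,i}(P_i(x))$.

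On $\{\delta Q_x\le c_0\}$, Lemma~\ref{lem:step}(b) bounds $P_{\nu+1}-\Phi$. Lemma~\ref{lem:step}(a) and a change of variables give
\[
\int_{\delta Q_x\le c_0}f_{n,i}(P_i(x))^2p_t(x)\,dx\le C\int f_{n,i}^2\,p_{t_{n,i}}.
\]

On $\{\delta Q_x>c_0\}$, let $\Phi_i$ be the exact flow from $t$ to $t_{n,i}$. By (\ref{eq:crude}) and Gr\"onwall's lemma, $|P_i(x)-\Phi_i(x)|\le C\delta\sqrt{tQ_x}$. As $\delta\Lip(f_{n,i})\le C$,
\[
|\hat P(x)-\Phi(x)|\le C\delta\sum_if_{n,i}(\Phi_i(x))+C\delta\sqrt{tQ_x}.
\]
On this set, the last term is at most $C\sqrt t\,\delta^{p+1}Q_x^{p+1/2}$.

Now $\Phi_i(X_t)$ has density $p_{t_{n,i}}$, and $\E Q_{X_t}^{2p+1}\le C\kappa^{2p+1}$. So $w_n=W_2(\L(X_{t_n}),\L(\hat X_n))/\sqrt{t_n}$ satisfies
\[
w_{n+1}\le L_nw_n+\frac{\|\hat P(X_t)-\Phi(X_t)\|_{L_2}}{\sqrt{t_{n+1}}}\le L_nw_n+C\delta_n^{p+1}\kappa^{p+1/2}+Ch\sum_{i\le\nu}\frac{\es(t_{n,i})}{\sqrt{t_n}}.
\]

\textbf{Initialization.} Let $X'$ be an independent copy of $X$. A standard Gaussian integration based on (\ref{eq:init}), followed by Hoeffding's lemma, gives $\int p_T^2/g_0=\E e^{X\cdot X'/T}\le e^{R^4/(2T^2)}$. Hence $\mathrm{KL}(p_T\|g_0)\le R^4/(2T^2)$. The inequality of \citet{talagrand1996} states that $W_2(\mu,\N(0,TI))^2\le2T\,\mathrm{KL}(\mu\|\N(0,TI))$ for every $\mu$. It gives $w_0\le R^2/T$.

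We unroll the recursion using (\ref{eq:sums}), and add the early stopping error $\sqrt{d\epsilon}$.\qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

Let $k=R^2/\alpha^2=\kappa/d$ and $\Lambda=2\kappa$. By (\ref{eq:main}), it is enough that $\Delta\le1/(4k)$. The initialization term equals $1/(16k)$. Since $T=8k\kappa\epsilon$ and $N\ge Ck^2\kappa^3$, we have $h/\epsilon\le8/(Ck\kappa^2)$. For $C$ large, (\ref{eq:range}) holds and the discretization term is at most $1/(16k)$.

We also have $A\le(Ck)^{(d+3)/2}$. So the first expression in the minimum is at most $1/(8k)$ in case (i), and the second is at most $1/(8k)$ in case (ii). The converse is Proposition~\ref{prop:lower} with $\Lambda=\kappa$.\qed

\section{Construction of the Lower Bounds}

We specify each learned score through $\hat m_t$, and use two observations. First, Assumption 2 holds at time $t$ if $\hat m_t=m_t$, or if $\Lip(\hat m_t)\le R^2/t-2$. This follows from (\ref{eq:tweedie}) and $s_\theta(t,x)=(\hat m_t(x)-x)/t$.

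Second, all the fields below are uniformly Lipschitz in space, and locally Lipschitz in time apart from finitely many jumps. For a fixed field and starting point, the local error of (\ref{eq:RK}) is of order $h^2$, except on a bounded number of steps where it is of order $h$. Hence, as $h\to0$, $\hat X$ converges for every $Z$ to the value at time $\epsilon$ of the solution of
\begin{equation}\label{eq:learned}
\frac{dx}{dt}=\frac{x-\hat m_t(x)}{2t},\qquad x(T)=\sqrt TZ.
\end{equation}
In the variable $u=x/\sqrt t$, this equation reads $du/dt=-\hat m_t(\sqrt tu)/(2t^{3/2})$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\gamma=\N(0,I)$, $\lambda=\Lambda/120$ and $\beta=d/\lambda\le1/8$. We construct a field $V(s,u)$, $s\in[0,5]$, with three properties:
\begin{enumerate}
\item[(V1)] $V(s,\cdot)$ is $2\lambda$-Lipschitz for every $s$;
\item[(V2)] $\|V(s,\cdot)\|_{L_2(\gamma)}\le(C\beta)^{d/2}$ for every $s$;
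\item[(V3)] the solution of $u'=V(s,u)$, $u(0)=Z$, has $|u(5)|>\sqrt\kappa$ with probability at least $3/4$.
\end{enumerate}

\textbf{From $V$ to the score.} Here $m_t=0$. For $t\in[\epsilon,2\epsilon]$, let $s(t)=5\log_2(2\epsilon/t)$ and
\[
\hat m_t(x)=\frac{10}{\log2}\sqrt t\;V\big(s(t),x/\sqrt t\big).
\]
Let $\hat m_t=0$ at other times. Then $\Lip(\hat m_t)\le\Lambda/4$. This gives Assumption 2', and Assumption 2 when $\Lambda=\kappa$. Property (V2) gives the bounds on $\es$ and $\Es$. Equation (\ref{eq:learned}) becomes $du/ds=V(s,u)$, so (V3) and Fatou's lemma give $\liminf_{h\to0}\P(|\hat X|>R)\ge3/4$.

\textbf{Localized fields.} Let $\Gamma\subset\R$ be a union of at most two translates of $\sigma\Z$, with $\sigma\le1$. Let $K\subset\R^d$ be a closed set of points all of whose coordinates are within $w$ of $\Gamma$. For a $\lambda$-Lipschitz function $v:\R\to\R$ with $|v|\le\lambda w$, define
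\[
V_{K,w,v}(u)=\Big(1-\frac{\dist(u,K)}{w\sqrt d}\Big)_+\big(v(u_1),\dots,v(u_d)\big).
\]
This field is $2\lambda$-Lipschitz, and on $K$ it acts as $v$ on each coordinate.

Let $O$ be the set where the cutoff is positive. On $O$ we have $\sum_i\dist(u_i,\Gamma)^2\le4w^2d$, so
\[
\one_O(u)\le\prod_{i=1}^d\exp\big(4-\dist(u_i,\Gamma)^2/w^2\big).
\]
The standard Gaussian density sums to at most $2/\sigma$ over any translate of $\sigma\Z$. Therefore $\E\exp(-\dist(Z_1+z,\Gamma)^2/w^2)\le Cw/\sigma$ for every $z\in\R$, and
\begin{equation}\label{eq:measure}
\gamma(O)\le(Cw/\sigma)^d.
\end{equation}
Write $\bar u=\frac1d\sum_iu_i$. If in addition $\bar u\ge b$ on $K$, then $\bar u\ge b-w$ on $O$. We may then multiply the bound on $\one_O$ by $\prod_ie^{u_i-b+w}$. Using $\E[e^{Z_1}\psi(Z_1)]=\sqrt e\,\E\psi(Z_1+1)$, we get
\begin{equation}\label{eq:measure2}
\gamma(O)\le(Ce^{w-b}w/\sigma)^d.
\end{equation}

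Let $v_{l,w}$ be the odd $2l$-periodic function equal to $-\lambda\min(x,w,l-x)$ on $[0,l]$. Its flow moves each point by at most $l$. Let $k$ be the largest integer with $\beta2^{k/(2d)}\le1/4$. Then $k\ge2$ and $2^{-k}\le2(4\beta)^{2d}$.

\textbf{Phase 1: gathering.} For one unit of time, apply $v_{l,l}$ with $l=2^{-k-1}$ to each coordinate, without cutoff. The norm of this field is at most
\[
\sqrt d\,\lambda l\le d^{3/2}\beta^{-1}(4\beta)^{2d}\le(C\beta)^{d/2}.
\]
Consider a coordinate that starts at distance at least $e^{-\lambda/2}l/2$ from the repelling points $l+2l\Z$. It is within $l/2$ of $2l\Z$ at time $1/2$. At time $1$, it is within $e^{-\lambda/2}l/2\le\beta2^{-k}$ of $2l\Z=2^{-k}\Z$.

All coordinates start in this way except with probability at most $de^{-\lambda/2}\le\beta\le1/8$. By Chebyshev's inequality, $\bar Z\ge-3$ except with probability at most $1/9$. We follow only the trajectories that satisfy both conditions, which have probability at least $3/4$.

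\textbf{Phase 2: merging.} For $j=k,k-1,\dots,1$, run a step of duration $\tau_j$, where
\[
l=2^{-j},\qquad\tau_j=\frac{2^{-j/(2d)}}d,\qquad w_j=\frac l{\lambda\tau_j}=\beta2^{j/(2d)}l\le\frac l4.
\]
The total duration is at most $2/\log2<3$. We show by induction that, at the start of step $j$, all coordinates are within $w_j$ of a deterministic translate of $l\Z$. Phase 1 gives this for $j=k$.

Write this translate as $o\pm l/2+2l\Z$, and let $v=v_{l,w_j}(\cdot-o)$. Let $s\in[0,\tau_j]$ be the time elapsed in the step. A solution of $x'=v_{l,w_j}(x)$ with $|x(0)-l/2|\le w_j$ starts in $[w_j,l-w_j]$, and satisfies
\[
\max(0,x(0)-\lambda w_js)\le x(s)\le\max(w_j,x(0)-\lambda w_js).
\]
It thus stays within $w_j$ of $\chi(s)=(l/2-\lambda w_js)_+$. Let $K_s$ be the set of points all of whose coordinates are within $w_j$ of $\Gamma_s=o\pm\chi(s)+2l\Z$, and use the field $V_{K_s,w_j,v}$. By symmetry and periodicity, the coordinatewise flow of $v$ keeps our trajectories in $K_s$, where the cutoff equals $1$. By uniqueness, they are also trajectories of the localized field.

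Since $\chi(\tau_j)=0$, all coordinates end within $w_j\le w_{j-1}$ of $o+2l\Z$. This completes the induction. By (\ref{eq:measure}), the $L_2(\gamma)$ norm of the field is at most
\[
\sqrt d\,\frac l{\tau_j}\Big(\frac{Cw_j}l\Big)^{d/2}=d^{3/2}\,2^{-j+j/(2d)+j/4}(C\beta)^{d/2}.
\]
The exponent of $2$ is negative and $d^{3/2}\le C^{d/2}$, so (V2) holds.

\textbf{Phase 3: transport.} All coordinates are now within $w_1\le\beta$ of a translate $o+\Z$. Each has moved by at most $2^{-k-1}+\sum_{j=1}^k2^{-j}\le1$, so $\bar u\ge-4$.

Let $a(s)$ solve $a'=(1+a)^2$ with $a(0)=0$, until it reaches $5+\sqrt{\kappa/d}$. This takes less than one unit of time. Let $K_s$ be the set of points with $\bar u\ge a-4$ and all coordinates within $\beta$ of $o+a+\Z$. Use the field $V_{K_s,w,v}$ with $w=\beta(1+a)^2$ and the constant function $v=(1+a)^2\le\lambda w$. Our trajectories are translated by $a(s)(1,\dots,1)$ and remain in $K_s$.

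Since $\Lambda\ge\kappa$, we have $w\le C$ throughout. By (\ref{eq:measure2}), the $L_2(\gamma)$ norm of the field is at most
\[
\sqrt d\,(1+a)^2\big(C\beta(1+a)^2e^{-a}\big)^{d/2}\le\big(C\beta(1+a)^6e^{-a}\big)^{d/2}\le(C\beta)^{d/2}.
\]
At the end, $|u|\ge\sqrt d\,\bar u\ge\sqrt d+\sqrt\kappa$. We set $V=0$ for the remaining time. This proves (V1)--(V3).\qed

\subsection{Proof of Proposition~\ref{prop:holder}}

Here $m_t(x)=\tanh(x/t)$. Let $\hat m_t(x)=m_t(x)+(a-|x|)_+$ for $t\in[1/2,1]$, and $\hat m_t=m_t$ otherwise. On this interval, $\Lip(\hat m_t)\le1/t+1\le4/t-2$, so Assumption 2 holds. The density $p_t$ is bounded there, so $\Es\le Ca^{3/2}$.

For $t\in[1/2,1]$ and $|x|\le a/4$, the reverse-time velocity of (\ref{eq:learned}) is
\[
\frac{\tanh(x/t)-x+a-|x|}{2t}\ge\frac{a-2|x|}{2t}\ge\frac a4.
\]
A one-dimensional flow preserves order, so $x(1)>-a/8$ implies $x(1/2)>0$. This in turn implies $x(\epsilon)>0$, because $0$ is an equilibrium for $t<1/2$.

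By (\ref{eq:init}), the law of $x(1)$ is within $2/T$ of $p_1$ in TV distance. Also, $p_1$ is even and at least $1/5$ on $[-1/8,0]$. Hence
\[
\liminf_{h\to0}\P(\hat X>0)\ge\frac12+\frac a{40}-\frac2T.
\]
On the other hand, $\P(X_\epsilon>-1/2)\le\frac12+e^{-1/(8\epsilon)}=\frac12+e^{-\kappa/32}$. For small $h$, every coupling thus gives probability at least $ca$ to the event $\{\hat X>0,\ X_\epsilon\le-1/2\}$. On this event the two points are at least $1/2$ apart, and so are their projections.\qed

\subsection{Proof of Proposition~\ref{prop:projection}}

Choose $a\in\R$ such that $\sigma:=\|(Z-a)_+\|_{L_2}=2^{-\kappa/16}$. Let $\hat m_t(x)=\frac\kappa4(x-a\sqrt t)_+$ for $t\in[\epsilon,2\epsilon]$, and $\hat m_t=0$ otherwise. Assumption 2 holds because $\kappa/4\le\kappa/2-2$, and $\Es\le C\kappa\sigma$.

Solving (\ref{eq:learned}) gives $x(\epsilon)=\sqrt\epsilon\,\big(Z+(2^{\kappa/8}-1)(Z-a)_+\big)$. Since $X=0$, Fatou's lemma yields
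\[
\liminf_{h\to0}W_2(\L(X),\L(\hat X))\ge\|x(\epsilon)\|_{L_2}\ge\sqrt\epsilon\,\big((2^{\kappa/8}-1)\sigma-1\big)>\sqrt\epsilon\,(2^{\kappa/16}-2).
\]
This proves the claim.\qed

\begin{thebibliography}{99}

\bibitem[Alberti et~al.(2019)]{alberti2019}
G.~Alberti, G.~Crippa, and A.~L. Mazzucato. Exponential self-similar mixing by incompressible flows. \emph{Journal of the American Mathematical Society}, 32, 2019.

\bibitem[Benton et~al.(2024a)]{benton2024}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024.

\bibitem[Benton et~al.(2024b)]{benton2024fm}
J.~Benton, G.~Deligiannidis, and A.~Doucet. Error bounds for flow matching methods. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Beyler and Bach(2025)]{beyler2025}
E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.

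\bibitem[Chen et~al.(2023a)]{chen2023ode}
S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu, and A.~Salim. The probability flow ODE is provably fast. In \emph{NeurIPS}, 2023.

\bibitem[Chen et~al.(2023b)]{chen2023easy}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem[Cont(2026)]{cont2026}
R.~Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685.

\bibitem[Crippa and De~Lellis(2008)]{crippa2008}
G.~Crippa and C.~De~Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{Journal f\"ur die reine und angewandte Mathematik}, 616, 2008.

\bibitem[Eldan(2020)]{eldan2020}
R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.

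\bibitem[Hiro(2026)]{hiro2026}
K.~Hiro. Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948.

\bibitem[Huang et~al.(2025)]{huang2025}
D.~Z. Huang, J.~Huang, and Z.~Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061.

\bibitem[Karras et~al.(2022)]{karras2022}
T.~Karras, M.~Aittala, T.~Aila, and S.~Laine. Elucidating the design space of diffusion-based generative models. In \emph{NeurIPS}, 2022.

\bibitem[Koike(2026)]{koike2026}
Y.~Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069.

\bibitem[Li et~al.(2024)]{li2024}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

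\bibitem[St\'ephanovitch(2026)]{stephanovitch2026}
A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.

\bibitem[Talagrand(1996)]{talagrand1996}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6, 1996.

\bibitem[Vardanyan and Dalalyan(2026)]{vardanyan2026}
E.~Vardanyan and A.~Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.

\bibitem[Vincent(2011)]{vincent2011}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.

\bibitem[Zhou(2026)]{zhou2026}
Y.~Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

\end{thebibliography}

\end{document}
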